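# Over-Selection by the Mean-Field Evidence Lower Bound in Mixed Membership Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many communities are selected in the directed mixed membership stochastic block model when the evidence lower bound (ELBO) is maximized globally. The network has $n$ nodes and expected degrees of known order $d$. It has $m\ge2$ true communities, an invertible connectivity matrix with rescaled entries in $(0,1)$, and memberships that have a density. Up to $n/\log n$ communities are tried, and the Dirichlet hyperparameters are bounded away from zero and infinity. We prove that the standard fully factorized ELBO selects a number of communities of exact order
$$(d/\log n)^{(m-1)/(m+3)}$$
when $d\ge\log n$, and a single community when $d$ is below a small multiple of $\log n$. If the hyperparameter is instead learned without restriction, the selected number diverges whenever $d\to\infty$. Supplying the true $m$ does not repair the method: when nearly pure nodes occur and $d/\log n$ is large, the fitted edge probabilities are inconsistent. Keeping the two latent labels of each pair of nodes in one variational factor makes both selection and estimation of edge probabilities consistent as $d/\log n\to\infty$. The main step shows that full factorization with $K$ communities loses an amount of order $K^{-4/(m-1)}$ per edge, so that the ELBO rewards additional communities although the true model already fits exactly.

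## 1. Introduction

Variational inference approximates a posterior distribution by maximizing the evidence lower bound (ELBO) over a tractable family, most often a mean-field (MF) family of product distributions. The maximal value is available at no extra cost once a model has been fitted. It is therefore widely used in place of the log marginal likelihood, or evidence, to compare models.

Existing theory largely supports this practice. Chérief-Abdellatif (2019) gives an oracle inequality for the selected model. For regular parametric models with one latent variable per observation, Zhang and Yang (2024) prove that the evidence and the ELBO differ asymptotically by a constant, and deduce that selection by the ELBO is consistent. Wang and Yang (2024) obtain consistency for finite mixtures, which are singular. For the ordinary stochastic block model, MF estimators are consistent and can be optimal (Celisse et al., 2012; Bickel et al., 2013; Zhang and Zhou, 2020), and the ELBO is an established selection criterion (Latouche et al., 2012).

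Zhang and Yang (2024) leave open the models in which latent variables and observations are not matched one to one, and name mixed membership community models as their example. The standard such model is the mixed membership stochastic block model (MMSB) of Airoldi et al. (2008). Every potential edge carries two latent labels, one for the sender and one for the receiver, and the original algorithm makes them independent.

The closest work to ours is by Zhong et al. (2025), who study posterior approximation in the MMSB for a given number $K$ of communities and a given connectivity matrix. They show that keeping the two labels together, as was done earlier by Xing et al. (2010), gives a Kullback–Leibler (KL) error of order at most $nK\log(2+n/K)$. They also give an example, with $K=2$ and the complete graph as data, in which full factorization has error of order $n^2$. A large error does not by itself decide the selection problem, which depends on how the error varies with $K$ after all parameters have been optimized. MF estimators are known to be biased in some other models (Minka and Lafferty, 2002; Wang and Titterington, 2004), and the number of mixed membership communities can be estimated by spectral methods (Han et al., 2023).

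The goal of this paper is to determine what the ELBO selects in the MMSB. Let $m\ge2$ be the true number of communities and $d$ the order of the expected degree, which we take as known. We assume an invertible connectivity matrix with rescaled entries in $(0,1)$, memberships with a density, and Dirichlet hyperparameters in a compact subset of $(0,\infty)$. All results concern global maxima of the ELBO, with at most $n/\log n$ communities tried.

1. The fully factorized ELBO selects of order $(d/\log n)^{(m-1)/(m+3)}$ communities when $d\ge\log n$, and one community when $d/\log n$ is small (Theorem 2). A dense network with two communities is thus reported to have of order $(n/\log n)^{1/5}$. Over-selection persists if the hyperparameter is set to $1/K$ or is learned freely.
2. The ELBO that keeps each pair of labels together selects $m$ once $d/\log n$ exceeds a constant, and this order of $d$ is necessary for it (Theorem 3).
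3. If nearly pure nodes occur and $d/\log n$ is large, the fully factorized fit with the true $m$ does not estimate the edge probabilities consistently. When $d/\log n\to\infty$, the over-selected fit does (Theorem 4).

These conclusions rest on matching upper and lower bounds for the ELBO that hold simultaneously over the candidates (Theorem 1). The difficult part is to show that no choice of $K$ communities, however unlike the true ones, makes the factorization cheaper than a simple grid does. We reduce this to a transversality property of lines in the membership simplex.

Section 2 describes the model and decomposes the ELBO. Section 3 states the main results, and Section 4 concludes. The proofs are in the Appendices.

**Notation.** We write $D(\cdot\,\|\,\cdot)$ for the KL divergence, $\Delta_K$ for the probability simplex in $\mathbb R^K$, and $\mathbf 1$ for a vector of ones. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Positive constants $c,C$ may change from line to line and depend only on the fixed quantities $\mu,B^*,a$ introduced below.

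## 2. Model Selection via Mean-Field Approximation in the MMSB

### 2.1 The Model and Two Variational Families

We observe a directed graph with adjacency entries $A_{ij}$, $i\ne j$. Let $\rho=\rho_n\in(0,1]$ be a known sparsity scale and put $d=n\rho$. Taking $\rho=1$ gives the usual dense model. The candidate $\mathcal M_K$ has a matrix $B\in[0,1]^{K\times K}$ and a hyperparameter $\alpha\in(0,\infty)^K$. It generates, independently at each level,
$$\theta_i\sim\mathrm{Dir}(\alpha),\qquad S_{ij}\sim\mathrm{Cat}(\theta_i),\quad S'_{ij}\sim\mathrm{Cat}(\theta_j),\qquad A_{ij}\sim\mathrm{Ber}(\rho B_{S_{ij}S'_{ij}}).$$

In the *Bayesian treatment*, the entries of $B$ have independent uniform priors, and
$$L(q)=\mathbb E_q\big[\log p(A,S,S',\theta,B)-\log q\big].$$
We consider the *fully factorized* family $\Gamma_F$ and the *paired* family $\Gamma_P$:
$$\Gamma_F:\ q=q_B\prod_iq_{\theta_i}\prod_{i\ne j}q_{S_{ij}}q_{S'_{ij}},\qquad\qquad\Gamma_P:\ q=q_B\prod_iq_{\theta_i}\prod_{i\ne j}q_{ij}(S_{ij},S'_{ij}).$$
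In the *EM treatment*, $B$ has no prior and is maximized over, and we regard it as part of $q$. All theorems hold for both treatments.

Let $\mathcal A_K$ be a nonempty set of permitted hyperparameters, possibly a single point. Define $\mathrm{ELBO}_F(K)$ and $\mathrm{ELBO}_P(K)$ as the suprema of $L(q)$ over $\alpha\in\mathcal A_K$ and over the respective families. Then $\mathrm{ELBO}_F\le\mathrm{ELBO}_P$. Let $\widehat K_F$ and $\widehat K_P$ be any maximizers of the two criteria over
$$1\le K\le\bar K:=\lfloor n/\log n\rfloor .$$

### 2.2 Assumptions

**Assumption 1 (Data generating distribution).** *Fix $m\ge2$, an invertible $m\times m$ matrix $B^*$ with entries in $(0,1)$, and a distribution $\mu$ with a Lebesgue density on $\Delta_m$. The true memberships $x_1,\dots,x_n$ are i.i.d. from $\mu$. Given them, the $A_{ij}$ are independent $\mathrm{Ber}(\rho P^*_{ij})$ variables, where $P^*_{ij}=x_i^TB^*x_j$.*

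**Assumption 2 (Hyperparameters).** *For a fixed $a\in(0,1/2]$, we have $\mathcal A_K\subset[a,1/a]^K$ for every $K$.*

Assumption 1 includes the correctly specified case of a Dirichlet $\mu$. Let $X$ be the matrix with rows $x_i^T$, so that $P^*=XB^*X^T$. Fix $b\in(0,1/2]$ such that all entries of $B^*$ lie in $[b,1-b]$, and put
$$r=m-1,\qquad\gamma=\frac r{r+4}=\frac{m-1}{m+3},\qquad k_n=\Big(\frac d{\log n}\Big)^\gamma .$$
For $P\in[0,1]^{n\times n}$, write
$$\ell(P)=\sum_{i\ne j}\big\{A_{ij}\log(\rho P_{ij})+(1-A_{ij})\log(1-\rho P_{ij})\big\},\qquad\ell^*=\ell(P^*).$$

### 2.3 A Decomposition of the ELBO

Node $i$ owns $N=2(n-1)$ labels, namely $S_{ij}$ and $S'_{ji}$ for $j\neq i$. Given $q$, let $t_i\in\Delta_K$ be the average of their marginal distributions, and let $T$ have rows $t_i^T$. We call $(T,B)$ the *summary* of $q$, where $B$ means $\mathbb E_qB$ in the Bayesian treatment. From now on, $(T,B)$ always denotes a pair in which $T$ has rows in $\Delta_K$ and $B\in[0,1]^{K\times K}$, and we set $P=TBT^T$.

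Two losses separate $L(q)$ from $\ell(P)$. The first is the cost of a membership vector,
$$\mathrm{pen}(t)=-\log\mathbb E_{\theta\sim\mathrm{Dir}(\alpha)}\,e^{-ND(t\|\theta)}\ \ge0 .$$
The second is the cost of separating two labels. For $t,s\in\Delta_K$ and a nonnegative matrix $F$, define
$$g(t,s,F)=\min_{\phi,\psi\in\Delta_K}D(\phi\otimes\psi\,\|\,\pi),\qquad\pi_{kl}=\frac{t_kF_{kl}s_l}{t^TFs},\tag{1}$$
with $g=0$ if $t^TFs=0$. Rescaling $F$ does not change $g$. With $F^1=\rho B$ and $F^0=\mathbf 1\mathbf 1^T-\rho B$, put
$$G(T,B)=\sum_{i\ne j}g(t_i,t_j,F^{A_{ij}}).$$

**Lemma 1.** *(a) If $q\in\Gamma_P$ has summary $(T,B)$, then $L(q)\le\ell(P)-\sum_i\mathrm{pen}(t_i)$. If $q\in\Gamma_F$, we may also subtract $G(T,B)$ from the right side.*

*(b) Let $\alpha\in\mathcal A_K$, and let $(T,B)$ be any pair with the entries of $B$ in $[b,1-b]$. There are $\tilde t_i\in\Delta_K$, each supported within the support of $t_i$, such that*
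$$\mathrm{ELBO}_F(K)\ge\ell(P)-G(T,B)-\sum_i\mathrm{pen}(\tilde t_i)-CK^2\log n .$$
*For $\mathrm{ELBO}_P(K)$ the inequality holds without $G$, for some vectors satisfying $\tilde t_i\ge b\,t_i$ entrywise.*

**Lemma 2.** *Let $K\le\bar K$ and $\Lambda=\log(N/K)$.*

*(a) Uniformly over $\alpha\in[a,1/a]^K$ and $t\in\Delta_K$,*
$$\mathrm{pen}(t)=\frac{K-1}2\Lambda+\sum_k\Big(\alpha_k-\frac12\Big)\lambda_k+O(K),\qquad\text{where }\ 0\le\lambda_k\le\min\Big\{\Lambda,\log_+\frac1{Kt_k}\Big\}.$$
*In particular, $a(K-1)\Lambda-CK\le\mathrm{pen}(t)\le CK\Lambda$.*

*(b) If $\alpha\in[1/K,1]^K$, then $\mathrm{pen}(t)\le CK\log n$.*

Thus the membership cost acts as a BIC penalty on $n(K-1)$ parameters. The term $G$ acts in the opposite direction, as the next section shows.

## 3. Theoretical Results

### 3.1 The Order of the Fully Factorized ELBO

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $d\ge\log n$. Then w.h.p., simultaneously for all $m\le K\le\bar K$,*
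$$c\Big\{\frac{nd}{K^{4/r}}+nK\log\frac nK\Big\}\ \le\ \ell^*-\mathrm{ELBO}_F(K)\ \le\ C\Big\{\frac{nd}{K^{4/r}}+nK\log\frac nK\Big\}.$$

Every candidate in the theorem can reproduce $P^*$ exactly, so the term $ndK^{-4/r}$ is due to the variational family.

To see where the exponent comes from, place $K$ communities on a grid of mesh $h\asymp K^{-1/r}$ in the true simplex. Write each node as a mixture of nearby grid points. This mean-preserving rounding is the device behind dual quantization (Pagès and Wilbertz, 2012). Since $x^TB^*y$ is bilinear, it leaves the edge probabilities unchanged. Both labels of an edge now vary on scale $h$, so their posterior interaction has size $h^2$, and ignoring it costs $h^4$. Assigning each node to a single grid point would cost $h^2$, the classical quantization rate (Graf and Luschgy, 2000).

For the converse, we show that a small value of $G$ forces $P$ to be nearly of rank one on a positive proportion of the blocks of a random partition into $K$ groups. Blockwise rank one is the structure of the degree-corrected block model (Karrer and Newman, 2011). We then show that, for any such partition, most $2\times2$ minors of $P^*$ within blocks have size at least of order $h^2$.

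### 3.2 Model Selection Based on the ELBO

**Theorem 2 (Fully factorized family).** *Suppose Assumption 1 holds. There is a constant $c_0>0$ such that each of the following holds w.h.p.*

*(a) Under Assumption 2, if $d\ge\log n$, then*
$$c\Big(\frac d{\log n}\Big)^{\frac{m-1}{m+3}}\le\widehat K_F\le C\Big(\frac d{\log n}\Big)^{\frac{m-1}{m+3}}.$$

*(b) Under Assumption 2, if $d\le c_0\log n$, then $\widehat K_F=1$.*

*(c) If every $\mathcal A_K$ contains a point of $[1/K,1]^K$ and $d\ge\log n$, then the lower bound in (a) holds.*

*(d) If every $\mathcal A_K$ contains all positive multiples of $\mathbf 1$ and $d\ge3$, then $\widehat K_F\ge c(d/\log d)^{(m-1)/(m+3)}$.*

Under Assumption 2, the criterion can therefore be consistent only when $d$ is of exact order $\log n$. Parts (c) and (d) do not use Assumption 2. They cover the choice $\alpha_k=1/K$ and unrestricted empirical Bayes, respectively. In the latter case, over-selection already occurs at every sufficiently large constant degree.

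**Remark 1 (Additional penalties).** The proof of (a) is unchanged if a penalty between $0$ and $CnK\log n$ is subtracted from $\mathrm{ELBO}_F(K)$. A BIC penalty on $B$, or a geometric or Poisson prior on $K$, therefore leaves the rate as it is.

**Theorem 3 (Paired family).** *Suppose Assumptions 1 and 2 hold. There are constants $c_0,C_0>0$ such that $\widehat K_P=m$ w.h.p. if $d\ge C_0\log n$, and $\widehat K_P=1$ w.h.p. if $d\le c_0\log n$.*

Pairing requires little change to the algorithm. The coordinate ascent update of $q_{ij}$ is explicit and involves $K^2$ terms, as does a direct update of the two separate factors.

We next compare the ELBO with the evidence that it approximates.

**Corollary 1.** *Use the Bayesian treatment, with all Dirichlet parameters equal to one fixed positive number.*

*(a) Under Assumption 1, if $d\ge\log n$, then w.h.p., for all $m\le K\le ck_n$,*
$$c\,ndK^{-4/r}\le\log p(A\mid\mathcal M_K)-\mathrm{ELBO}_F(K)\le C\,ndK^{-4/r}.$$

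*(b) Suppose the data come from $\mathcal M_m$, with $B$ drawn from its prior, and $d/\log n\to\infty$. For each fixed $K\ne m$, we have $p(A\mid\mathcal M_m)>p(A\mid\mathcal M_K)$ w.h.p.*

Part (a) is the counterpart of the constant gap found by Zhang and Yang (2024). In the setting of (b), the evidence prefers the true model to each fixed competitor. By Theorem 1, the fully factorized ELBO prefers every sufficiently large fixed competitor to the true model.

### 3.3 Estimation of the Edge Probabilities

Call $q$ a *fit* if $L(q)$ is within $n$ of the corresponding maximal ELBO, for some $\alpha\in\mathcal A_K$. For a fit with summary $(T,B)$, define
$$\mathrm{err}(q)=n^{-2}\|TBT^T-P^*\|_F^2 .$$
At an exact maximizer, the variational mean of $\theta_i$ is $(\alpha+Nt_i)/(\mathbf 1^T\alpha+N)$, which is within $O(K/n)$ of $t_i$ in $\ell_1$. So $TBT^T$ is essentially the usual plug-in estimate.

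**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $d\ge C_0\log n$ for a sufficiently large constant $C_0$. Then the following hold w.h.p.*

*(a) If the support of $\mu$ contains the vertices of $\Delta_m$, every fit in $\Gamma_F$ with $K=m$ has $\mathrm{err}(q)\ge c$.*

*(b) Every fit in $\Gamma_F$ with $K=\widehat K_F$ has $\mathrm{err}(q)\le C(\log n/d)^{4/(m+3)}$.*

*(c) Every fit in $\Gamma_P$ with $K=m$ has $\mathrm{err}(q)\le C\log n/d$.*

Every Dirichlet distribution satisfies the support condition in (a). The inconsistency can be traced to nearly pure nodes. Moving a node at distance $\delta$ from a vertex onto that vertex costs order $\delta^2$ per edge in likelihood, but saves order $\delta$ per edge in $G$.

## 4. Conclusion

In regular models, the gap between the evidence and the MF ELBO is too small to affect model selection. In the MMSB with the standard factorization, it is proportional to the number of edges and decays polynomially in the number of communities. Under our assumptions, its balance with the membership cost determines the selected size up to a constant factor. Pairing the two labels of each edge removes this term.

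Several questions remain open. We have only lower bounds on $\widehat K_F$ when the hyperparameter may approach zero, and Theorem 3 does not cover that case. We have not determined the constant in Theorem 2(a), or whether the error rates in Theorem 4(b,c) are sharp. Finally, our results do not describe the local maxima that coordinate ascent may reach.

## Appendix A. Proofs of Main Results

Throughout the appendices, Assumption 1 holds and $n$ is sufficiently large. The lemmas are proved in Appendix B. We use two elementary facts.

First, Chebyshev's inequality shows that the number $|A|$ of edges is at most $2n(d+1)$ w.h.p. Second, if $P$ depends only on $X$ and has entries in $[b,1-b]$, then
$$\mathbb E[\ell^*-\ell(P)\mid X]\le C\rho\|P-P^*\|_F^2,\qquad\operatorname{Var}[\ell^*-\ell(P)\mid X]\le C\rho\|P-P^*\|_F^2.\tag{2}$$
The mean bound follows by comparing the KL and chi-squared divergences. The variance bound holds because $u\mapsto\operatorname{logit}(\rho u)$ is Lipschitz on $[b,1-b]$, uniformly in $\rho$.

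### A.1 Proof of Theorem 1

The first lemma limits the gain from fitting noise, and the second gives the grid construction.

**Lemma 3.** *If $d\ge\log n$, then w.h.p., for all $K\ge1$ and all $P\in[0,1]^{n\times n}$ of rank at most $K$,*
$$\ell(P)-\ell^*\le CnK-c\rho\|P-P^*\|_F^2 .$$

**Lemma 4.** *For each $K\ge m$ there is a $K\times K$ matrix $B$ with entries in $[b,1-b]$ such that:*

*(a) some $T$ satisfies $P=P^*$ and $G(T,B)\le CK^{-4/r}(|A|+\rho^2n^2)$, with each non-edge contributing at most $C\rho^2K^{-4/r}$;*

*(b) some $T$, depending only on $X$ and with rows at vertices of $\Delta_K$, satisfies $\max_{i,j}|P_{ij}-P^*_{ij}|\le CK^{-1/r}$.*

*For $K=m$, the pair in (a) is $(X,B^*)$.*

For the converse, put
$$w(t,s,B)=t^TBs\;e^{-g(t,s,B)}=\max_{\phi,\psi\in\Delta_K}\prod_{k,l}\Big(\frac{t_kB_{kl}s_l}{\phi_k\psi_l}\Big)^{\phi_k\psi_l},\tag{3}$$
where factors with exponent zero equal one. For a pair $(T,B)$, write
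$$w_{ij}=w(t_i,t_j,B),\qquad h_{ij}=\big(\sqrt{P^*_{ij}}-\sqrt{w_{ij}}\big)^2+(P_{ij}-w_{ij})\in[0,2].$$
The next lemma is the central estimate.

**Lemma 5.** *W.h.p., for all $1\le K\le n^\gamma$ and all $(T,B)$, we have $n^{-2}\sum_{i,j}h_{ij}\ge cK^{-4/r}$.*

We first deduce that, for $d\ge3$ and arbitrary sets $\mathcal A_K$, w.h.p.
$$\ell^*-\mathrm{ELBO}_F(K)\ge c\,ndK^{-4/r}-CnK\log d\qquad\text{for all }1\le K\le n^\gamma.\tag{4}$$
The argument is a Hellinger bound on a finite net, in the manner of Wong and Shen (1995). Define
$$\ell_w(T,B)=\sum_{i\ne j}\big\{A_{ij}\log(\rho w_{ij})+(1-A_{ij})\log(1-\rho P_{ij})\big\}.$$
Since $\ell_w\ge\ell-G$ and $\mathrm{pen}\ge0$, Lemma 1(a) gives $\mathrm{ELBO}_F(K)\le\sup\ell_w$. For a fixed pair, the arithmetic–geometric mean inequality gives
$$\mathbb E\big[e^{(\ell_w-\ell^*)/2}\,\big|\,X\big]=\prod_{i\ne j}\Big\{\rho\sqrt{P^*_{ij}w_{ij}}+\sqrt{(1-\rho P^*_{ij})(1-\rho P_{ij})}\Big\}\le\exp\Big(-\frac\rho2\sum_{i\ne j}h_{ij}\Big).\tag{5}$$

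Put $\lambda=1-1/\lceil d\rceil$. For any $t\in\Delta_K$, round $\lambda t$ up to multiples of $1/(K\lceil d\rceil)$ and add the remaining mass to the first coordinate. This gives $t'\in\Delta_K$ with $t'\ge\lambda t$, and $t'$ takes at most $\{e(\lceil d\rceil+1)\}^K$ values. Apply this rounding to each $t_i$ and to each vector $(B_{kl},1-B_{kl})\in\Delta_2$. The resulting pairs $(T',B')$ form a net of cardinality at most $\exp(CnK\log d)$.

By (3), $w'_{ij}\ge\lambda^3w_{ij}$. Also $1-P'_{ij}\ge\lambda^3(1-P_{ij})$, so
$$1-\rho P'_{ij}\ge1-\rho P_{ij}-\frac{3\rho}d(1-P_{ij})\ge\Big(1-\frac3n\Big)(1-\rho P_{ij}).$$
Rounding therefore lowers $\ell_w$ by at most $C|A|/d+Cn\le Cn$. By (5), Markov's inequality and a union bound over the nets and over $K$, w.h.p. every net point satisfies
$$\ell_w-\ell^*\le CnK\log d-\rho\sum_{i\ne j}h_{ij}.$$
The diagonal contributes at most $2n$ to $\sum_{i,j}h_{ij}$, so Lemma 5 proves (4).

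Now impose Assumption 2 and $d\ge\log n$. We have $\Lambda\ge\log(n/K)\ge\log\log n$ for $K\le\bar K$. Hence Lemmas 1(a), 2(a) and 3 give
$$\ell^*-\mathrm{ELBO}_F(K)\ge\ell^*-\mathrm{ELBO}_P(K)\ge c\,nK\log(n/K),\qquad2\le K\le\bar K.\tag{6}$$
If $K>n^\gamma$, then $ndK^{-4/r}\le nK$, and (6) is the required lower bound. If $K\le n^\gamma$, then $\log d\le(1-\gamma)^{-1}\log(n/K)$. In that case, adding a small multiple of (4) to (6) gives the lower bound.

The upper bound follows from Lemmas 1(b), 2(a) and 4(a), since $K^2\log n\le nK$ and $\Lambda\le2\log(n/K)$. ∎

### A.2 Proof of Theorem 2

*Part (a).* We have $dk_n^{-4/r}=k_n\log n$ and $1\le k_n\le n^\gamma$. Theorem 1 at $K=\max(m,\lceil k_n\rceil)$ gives
$$\ell^*-\mathrm{ELBO}_F(\widehat K_F)\le C_1nk_n\log n\tag{7}$$
for a constant $C_1$. If $K\le\varepsilon k_n$, the right side of (4) is at least $(c\varepsilon^{-4/r}-C\varepsilon)nk_n\log n$. This exceeds the bound in (7) for a small constant $\varepsilon$.

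The function $K\log(n/K)$ increases on $[1,\bar K]$. So if $K\ge Mk_n$ for a constant $M\ge2$, the right side of (6) is eventually at least $\frac12cM(1-\gamma)nk_n\log n$. This exceeds the bound in (7) for large $M$.

*Part (b).* Since $b\le P^*_{ij}\le1-b$, every $P\in[0,1]^{n\times n}$ satisfies
$$\ell(P)-\ell^*\le C(|A|+\rho n^2)\le Cn(d+1).$$
Similarly, the constant matrix $P_{ij}=1/2$ satisfies $\ell(P)\ge\ell^*-Cn(d+1)$. Both $G$ and $\mathrm{pen}$ vanish when $K=1$, so Lemma 1(b) gives $\mathrm{ELBO}_F(1)\ge\ell^*-Cn(d+1)$.

For $2\le K\le\bar K$, Lemma 2(a) gives $\mathrm{pen}(t)\ge\frac a2(K-1)\Lambda\ge\frac a2\log(N/2)$. Thus
$$\mathrm{ELBO}_P(K)\le\ell^*+Cn(d+1)-\tfrac a2\,n\log(n-1).$$
If $c_0$ is small, both criteria select $K=1$.

*Part (c).* Using Lemma 2(b) in place of Lemma 2(a) again yields (7). Inequality (4) holds for all hyperparameter sets, so the first argument in (a) applies.

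*Part (d).* Put $\kappa=(d/\log d)^\gamma$. If $d\ge n^{1/4}$, then $\kappa\le Ck_n$ and (c) applies. Otherwise take $K=\max(m,\lceil\kappa^2\rceil)$ and the pair in Lemma 4(b). Its rows are vertices, so $G=0$ and $\tilde t_i=t_i$ in Lemma 1(b). As the symmetric hyperparameter tends to zero, $\mathrm{pen}(t_i)\to\log K$. Also $K^2\log n\le n$.

By (2) and Chebyshev's inequality, $\ell^*-\ell(P)\le CndK^{-2/r}+n$ w.h.p. Therefore
$$\ell^*-\mathrm{ELBO}_F(\widehat K_F)\le Cnd\kappa^{-4/r}+n\log K+Cn\le Cn\kappa\log d .$$
As in (a), inequality (4) excludes every candidate below a small multiple of $\kappa$. ∎

### A.3 Proof of Theorem 3

The case $d\le c_0\log n$ was treated in A.2. For the other case, we need to know that an accurate fit gives most nodes at least $m$ substantial coordinates.

**Lemma 6.** *(a) W.h.p., for every $(T,B)$ there is a $K\times m$ matrix $H$, with rows of norm at most $C$, such that $\|TH-X\|_F^2\le C\|P-P^*\|_F^2/n$.*

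*(b) For fixed $K_1$ and $\eta>0$, there are $\delta,\varepsilon>0$ such that the following holds w.h.p. Whenever $K\le K_1$ and $\|P-P^*\|_F^2\le\varepsilon n^2$, at most $\eta n$ of the vectors $t_i$ have fewer than $m$ coordinates of size at least $\delta$.*

Apply Lemma 1(b) to $(X,B^*)$. The measure $\mu$ gives no mass to the boundary of $\Delta_m$, so dominated convergence gives $\mathbb E\min\{\Lambda,\log(1/(bx_{ik}))\}=o(\log n)$. Lemma 2(a) then yields
$$\mathrm{ELBO}_P(m)\ge\ell^*-\{r/2+o_p(1)\}\,n\log n.\tag{8}$$
By (6), there is a constant $K_1$ such that all $K>K_1$ are excluded w.h.p.

Use Lemma 6(b) with $\eta=a/m$. Consider any $q\in\Gamma_P$ with $K\le K_1$, $K\ne m$, and summary $(T,B)$. If $\|P-P^*\|_F^2>\varepsilon n^2$, then Lemmas 1(a) and 3 give
$$L(q)\le\ell^*+CnK_1-c\varepsilon nd\le\ell^*-mn\log n$$
when $C_0$ is large.

Otherwise, at least $(1-\eta)n$ nodes have $m$ coordinates of size at least $\delta$. This forces $K>m$. For each of these nodes, Lemma 2(a) gives
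$$\mathrm{pen}(t_i)\ge\frac{K-1}2\Lambda-\Big(\frac12-a\Big)(K-m)\Lambda-C\ge\Big(\frac r2+a\Big)\log n-C .$$
Since $(1-\eta)(r/2+a)\ge(r+a)/2$, Lemmas 1(a) and 3 give
$$L(q)\le\ell^*-\frac{r+a}2\,n\log n+Cn .$$
In both cases the bound is below (8) w.h.p. ∎

### A.4 Proof of Corollary 1

For (a), we have $\mathbb E[p(A\mid\mathcal M_K)e^{-\ell^*}\mid X]\le1$. Markov's inequality and Lemmas 1(b), 2(a) and 4(a) show that w.h.p., for all $m\le K\le\bar K$,
$$\ell^*-CnK\log n\le\mathrm{ELBO}_P(K)\le\log p(A\mid\mathcal M_K)\le\ell^*+2\log n .$$
Now use Theorem 1 and the identity $ndK^{-4/r}=(k_n/K)^{1/\gamma}nK\log n$.

For (b), let $\mathbb P_K$ be the marginal law of $A$ under $\mathcal M_K$, and put $E=\{\widehat K_P=m\}$. A uniform random matrix is almost surely invertible with entries in $(0,1)$. Theorem 3 and dominated convergence give $\mathbb P_m(E)\to1$, and $\mathbb P_K(E)\to0$ for fixed $K\ge2$ with $K\ne m$.

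The latter also holds for $K=1$. Indeed, the proof of (6) applies to a constant $P^*$, in which case $\mathrm{ELBO}_P(1)\ge\ell^*-C\log n$. Finally,
$$\mathbb P_m\{p(A\mid\mathcal M_K)\ge p(A\mid\mathcal M_m)\}\le\mathbb P_m(E^c)+\mathbb P_K(E)\to0.\qquad∎$$

### A.5 Proof of Theorem 4

Lemmas 1(a) and 3 give $c\,nd\cdot\mathrm{err}(q)\le\ell^*-L(q)+CnK$. Part (b) follows from this, (7) and Theorem 2(a). Part (c) follows from this and (8). We prove (a) in three steps, using the following inequality.

**Lemma 7.** *Let $t,s\in\Delta_K$ and $B\in[0,1]^{K\times K}$. Draw $k,k'\sim t$ and $l,l'\sim s$ independently. Then*
$$\mathbb E\big\{B_{kl}\,t^TBs-(t^TB)_l(Bs)_k\big\}^2\le\mathbb E\big(B_{kl}B_{k'l'}-B_{kl'}B_{k'l}\big)^2\le16\{t^TBs-w(t,s,B)\}.$$

*Step 1: the true pair is suboptimal.* For $\delta\in(0,1/2)$, obtain $T^\circ$ from $X$ by replacing every row with $x_{i1}\ge1-\delta$ by the vertex $e_1$. Put
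$$P^\circ=T^\circ B^*T^{\circ T},\qquad z_i=(1-x_{i1})1\{x_{i1}\ge1-\delta\},\qquad\zeta=\mathbb Ez_1 .$$
We have $\zeta>0$ by the support condition and the absence of atoms.

The first row of $B^*$ is linearly independent of each other row, so each such pair of rows has a nonzero minor. Since $g\ge1-e^{-g}\ge t^TBs-w$, Lemma 7 gives
$$g(x_i,x_j,B^*)\ge c\,z_i\min_lx_{jl}^2 .$$
After the replacement, $g$ vanishes on every pair that involves a replaced node and is unchanged on the others. By the law of large numbers,
$$G(X,B^*)-G(T^\circ,B^*)\ge\{c\zeta-o_p(1)\}nd .$$
On the other hand, $|P^\circ_{ij}-P^*_{ij}|\le C(z_i+z_j)$ and $z_i^2\le\delta z_i$. By (2), $\ell^*-\ell(P^\circ)\le\{C\delta\zeta+o_p(1)\}nd$. The constants here do not depend on $\delta$. Fixing a small $\delta$ and applying Lemmas 1(b) and 2(a), we obtain $c_1>0$ such that w.h.p.
$$\mathrm{ELBO}_F(m)\ge\ell^*-G(X,B^*)+c_1nd-Cn\log n.\tag{9}$$

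*Step 2: an accurate pair is close to a stochastic image of the true one.* Fix a small $\tau>0$. Suppose that $K=m$ and $\|P-P^*\|_F^2\le\varepsilon n^2$, where $\varepsilon\le\tau^2$ is sufficiently small. W.h.p. the least singular value of $X$ is at least $c\sqrt n$, and always $\|T\|\le\sqrt n$. The matrix in Lemma 6(a) therefore has $\|H^{-1}\|\le C$, and
$$\sum_i\|t_i-H^{-T}x_i\|^2\le C\varepsilon n .$$

For each $k$, a positive proportion of the $x_i$ lie within $\tau$ of $e_k$. For small $\varepsilon$, one of these nodes also satisfies $\|t_i-H^{-T}x_i\|\le\tau$. Use its vector $t_i$ as column $k$ of a matrix $W$. Then $W$ is column-stochastic and $\|W-H^{-T}\|\le C\tau$. It follows that
$$\sum_i\|t_i-Wx_i\|^2\le C\tau^2n,\qquad\|W^TBW-B^*\|\le C\tau.\tag{10}$$
The second bound uses $\|X(W^TBW-B^*)X^T\|_F\le C\tau n$.

*Step 3: an accurate pair cannot reduce $G$ appreciably.* For column-stochastic $W$,
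$$g(Wx,Wy,F)\ge g(x,y,W^TFW).\tag{11}$$
To see this, map the first label $k$ to $k'$ with probability $W_{kk'}x_{k'}/(Wx)_k$, and map the second label independently in the same way using $y$. This kernel carries the distribution $\pi$ for the left side to that for the right side. It also carries product distributions to product distributions. The data processing inequality gives (11).

The function $g$ is at most $2\log m$, as one sees by using a point mass at a mode of $\pi$. It is lower semicontinuous on $\{t^TFs>0\}$ by compactness and lower semicontinuity of the KL divergence. It is upper semicontinuous there because we may hold a minimizing $(\phi,\psi)$ fixed. Hence it is uniformly continuous on $\{t^TFs\ge b/2,\ F\in[0,1]^{m\times m}\}$.

Fix $\eta\in(0,1)$, and call node $i$ good if $\|t_i-Wx_i\|\le\sqrt\tau$. By (10), all but $C\tau n$ nodes are good. Choose $\tau\le\eta^2$ sufficiently small. By (10), (11) and uniform continuity, each term of $G(T,B)$ between good nodes is at least the corresponding term of $G(X,B^*)$ minus $\eta^2$. Here we take $F=B$ for an edge and $F=\mathbf 1\mathbf 1^T-\rho B$ for a non-edge.

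All in-degrees and out-degrees are at most $Cd$ w.h.p., by Chernoff's bound. So the sum over edges decreases by at most $C\eta^2nd$. If $\rho\ge\eta$, the sum over non-edges decreases by at most $C\eta^2n^2\le C\eta nd$. If $\rho<\eta$, its entire value at $(X,B^*)$ is at most $C\rho^2n^2\le C\eta nd$, by Lemma 4(a). In both cases,
$$G(T,B)\ge G(X,B^*)-C\eta nd .$$

By Lemmas 1(a) and 3, every $q\in\Gamma_F$ with $K=m$ and $\mathrm{err}(q)\le\varepsilon$ thus satisfies
$$L(q)\le\ell^*-G(X,B^*)+C\eta nd+Cn .$$
For small $\eta$ and large $C_0$, comparison with (9) shows that such a $q$ is not a fit. ∎

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

Consider first the EM treatment. Then
$$L(q)=\sum_i\Big\{N\sum_kt_{ik}\mathbb E_q\log\theta_{ik}-D(q_{\theta_i}\|\mathrm{Dir}(\alpha))\Big\}+\sum_{i\ne j}\sum_{k,l}q_{ij}(k,l)\log\frac{F^{A_{ij}}_{kl}}{q_{ij}(k,l)} .$$
By the Gibbs variational principle, the term in braces is maximized by $q_{\theta_i}=\mathrm{Dir}(\alpha+Nt_i)$. Its maximum is $N\sum_kt_{ik}\log t_{ik}-\mathrm{pen}(t_i)$. Therefore
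$$\max_{q_\theta}L(q)=\sum_{i\ne j}\sum_{k,l}q_{ij}(k,l)\log\frac{t_{ik}F^{A_{ij}}_{kl}t_{jl}}{q_{ij}(k,l)}-\sum_i\mathrm{pen}(t_i).\tag{12}$$
The double sum equals $\ell(P)-\sum_{i\ne j}D(q_{ij}\|\pi_{ij})$, where $\pi_{ij}$ is given by (1) for $(t_i,t_j,F^{A_{ij}})$. This proves (a).

For (b), form $\pi_{ij}$ from the given pair. Take $q_{ij}$ to be the minimizer in (1) for $\Gamma_F$, and $q_{ij}=\pi_{ij}$ for $\Gamma_P$. Let $\tilde t_i$ be the resulting average marginals, so that (12) holds with $\tilde t_i$. Since $\sum_k\tilde t_{ik}\log\tilde t_{ik}\ge\sum_k\tilde t_{ik}\log t_{ik}$, replacing $\tilde t$ by $t$ in the double sum can only lower it. This gives both inequalities. The support claim holds because $q_{ij}\ll\pi_{ij}$. In the paired case $\tilde t_i\ge bt_i$, because the ratio of any two entries of $F^{A_{ij}}$ is at least $b$.

In the Bayesian treatment, (a) follows by dropping the KL term for $B$ and applying Jensen's inequality to $\mathbb E_q\log F_{kl}$. For (b), take $q_B$ uniform on the cube of half-width $b/(2n^2)$ about $B$. Its KL term is $K^2\log(n^2/b)$, and each of the $n(n-1)$ likelihood terms changes by $O(n^{-2})$. ∎

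### B.2 Proof of Lemma 2

Put $f_s(u)=\log\Gamma(s+u)-\log\Gamma(s)-u\log u+u$ and $\alpha_0=\sum_k\alpha_k$. The Dirichlet integral gives
$$\mathrm{pen}(t)=f_{\alpha_0}(N)-\sum_kf_{\alpha_k}(Nt_k).$$
By Stirling's formula, uniformly over $s\ge a$ and $u\ge0$,
$$f_s(u)=(s-\tfrac12)\log(1+u/s)+u\log(1+s/u)+O(1).$$
The middle term lies in $[0,s]$. Since $\alpha_0\asymp K\le N$, we obtain
$$\mathrm{pen}(t)=\frac{K-1}2\Lambda+\sum_k\Big(\alpha_k-\frac12\Big)\delta_k+O(K),\qquad\delta_k=-\log(K/N+Kt_k).$$
We have $-\delta_k\le Kt_k$, so the negative parts of the $\delta_k$ sum to at most $K$. Taking $\lambda_k=(\delta_k)_+$ gives the expansion. The largest coordinate of $t$ has $\lambda_k=0$, and the stated bounds follow.

For (b), on the set $\{\theta\ge(1-1/N)t\}$ we have $ND(t\|\theta)\le2$. In the first $K-1$ coordinates this set has volume $N^{-(K-1)}/(K-1)!$. The Dirichlet density is at least $\Gamma(\alpha_0)/\prod_k\Gamma(\alpha_k)\ge K^{-K}/2$, because $\alpha_k\le1$ and $\Gamma(\alpha_k)\le1/\alpha_k\le K$. Taking logarithms proves the claim. ∎

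### B.3 Proof of Lemma 3

We adapt the contraction argument of Davenport et al. (2014), using two published results.

- (Ledoux and Talagrand, 1991, Theorem 4.12.) Let $\epsilon_i$ be independent random signs, and let $f_i$ be 1-Lipschitz with $f_i(0)=0$. For a bounded set of vectors $u$ and $p\ge1$, we have $\mathbb E\sup_u|\sum\epsilon_if_i(u_i)|^p\le2^p\,\mathbb E\sup_u|\sum\epsilon_iu_i|^p$.
- (Bandeira and van Handel, 2016, Corollary 3.12.) Let $Y$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by one. If the variances in each row sum to at most $\sigma^2$, then $\mathbb P(\|Y\|\ge3\sigma+u)\le ne^{-cu^2}$ for $u\ge0$, with a universal $c$.

Condition on $X$. Put $U=P-P^*$ and $P'=P^*+U/2$, whose entries lie in $[b/2,1-b/2]$. By concavity of $\ell$, and because the KL divergence dominates the squared Hellinger distance,
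$$\tfrac12\{\ell(P)-\ell^*\}\le\ell(P')-\ell^*\le Z(U)-\frac\rho{16}\sum_{i\ne j}U_{ij}^2,\qquad Z(U)=\sum_{i\ne j}(A_{ij}-\rho P^*_{ij})f_{ij}(U_{ij}).$$
Here $f_{ij}(u)=\operatorname{logit}\{\rho(P^*_{ij}+u/2)\}-\operatorname{logit}(\rho P^*_{ij})$. This function vanishes at zero and is $(2/b)$-Lipschitz on the permitted range of $u$.

Let $Y_{ij}=\epsilon_{ij}A_{ij}$, with zero diagonal, and let $p=2\log n$. Symmetrization, contraction and the duality of the nuclear and operator norms give
$$\mathbb E\sup_{\|U\|_*\le R}|Z(U)|^p\le(CR)^p\,\mathbb E\|Y\|^p\le(CR\sqrt d)^p .$$
The last step applies the second result to the symmetric dilation of $Y$ and uses $d\ge\log n$. Markov's inequality and a union bound over dyadic $R\in[1,2n^2]$ show that w.h.p.
$$|Z(U)|\le C\sqrt d\,(1+\|U\|_*)\qquad\text{for all permitted }U.$$
Finally, $\|U\|_*\le\sqrt{K+m}\,\|U\|_F$, and the diagonal contributes at most $n$ to $\|U\|_F^2$. Completing the square and using $d/\rho=n$ proves the lemma. ∎

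### B.4 Proof of Lemma 4

Let $M\ge1$ be the largest integer with $\binom{M+r}r\le K$. Then $K<(M+2)^r$, so $1/M\le3K^{-1/r}$. Index communities by the points $v\in\Delta_m$ whose coordinates are multiples of $1/M$, and set $B_{vv'}=v^TB^*v'$. Any remaining communities get zero weight and entries $1/2$.

For $x\in\Delta_m$, let $\sigma_k=x_1+\dots+x_k$ and $\sigma_0=0$. With $\xi$ uniform on $[0,1)$, define a random grid point by
$$Mv_k=\lfloor M\sigma_k+\xi\rfloor-\lfloor M\sigma_{k-1}+\xi\rfloor .$$
Then $\mathbb Ev=x$ and $\|v-x\|_\infty\le1/M$. Choosing one possible value of $v$ for each $x_i$ proves (b). For (a), let $t_i$ be the law of $v$ when $x=x_i$. Bilinearity gives $P=P^*$.

Fix two nodes with memberships $x$ and $y$. Write $F(v,v')=v^TF^*v'$, where $F^*=B^*$ for an edge and $F^*=\mathbf 1\mathbf 1^T-\rho B^*$ for a non-edge. The ratio of $\pi$ to the product of its marginals is
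$$\frac{F(v,v')F(x,y)}{F(v,y)F(x,v')}=1+\chi,\qquad\chi=\frac{F(v-x,v'-y)F(x,y)-F(v-x,y)F(x,v'-y)}{F(v,y)F(x,v')} .$$
This ratio is at least $b^2$. For an edge, $|\chi|\le CM^{-2}$. For a non-edge, $|\chi|\le C\rho M^{-2}$, because the coordinates of $v-x$ sum to zero. Under the product of the marginals, $\mathbb E\chi=0$. Hence
$$g\le\mathbb E\{\chi-\log(1+\chi)\}\le C\,\mathbb E\chi^2 .$$
Summing over all pairs proves (a). ∎

### B.5 Proof of Lemma 7

Put $p=t^TBs$, $w=w(t,s,B)$ and $Y_{kl}=\sqrt{t_kB_{kl}s_l}$, so that $\|Y\|_F^2=p$. For maximizers $\phi,\psi$ in (3), Jensen's inequality gives
$$\|Y\|\ge\sum_{k,l}\sqrt{\phi_k\psi_l}\,Y_{kl}\ge\sqrt w .$$
Expanding the square, we find
$$\mathbb E\Big(\sqrt{B_{kl}B_{k'l'}}-\sqrt{B_{kl'}B_{k'l}}\Big)^2=2\big\{p^2-\operatorname{tr}[(Y^TY)^2]\big\}\le2(p^2-w^2)\le4(p-w).$$
The second inequality of the lemma follows because $|u-v|\le2|\sqrt u-\sqrt v|$ on $[0,1]$. The first follows from Jensen's inequality, by averaging over $(k',l')$ given $(k,l)$. ∎

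### B.6 Proof of Lemma 5

For $x,v\in\mathbb R^m$, put $x\wedge v=xv^T-vx^T$. On skew-symmetric matrices, define the bilinear form $\beta(\omega,\omega')=\frac12\operatorname{tr}(\omega^TB^*\omega'B^{*T})$. Then
$$\beta(x\wedge v,\,y\wedge u)=(x^TB^*y)(v^TB^*u)-(x^TB^*u)(v^TB^*y).\tag{13}$$
So the $2\times2$ minors of $P^*$ are values of $\beta$. Consider the compact set
$$\mathcal Z=\{(x,\omega):\ x\in\Delta_m,\ \omega=x\wedge v\text{ for some }v,\ \|\omega\|_F=1\}.$$
An element of $\mathcal Z$ is a point of the simplex together with an oriented line through it. The next lemma says that no choice of lines makes $\beta$ small on an appreciable fraction of pairs.

**Lemma 8 (Transversality).** *For every $\eta>0$, there are $\delta>0$ and a weak neighbourhood $\mathcal O$ of $\mu$ with the following property. If $\nu,\nu'$ are probability measures on $\mathcal Z$ whose $x$-marginals lie in $\mathcal O$, then*
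$$(\nu\otimes\nu')\{|\beta(\omega,\omega')|\le\delta\}\le\eta .$$

*Proof.* In Steps 1 and 2, suppose that both marginals equal $\mu$.

*Step 1.* Let $U,U'$ be linear spaces of skew-symmetric matrices with $\nu(\omega\in U)>0$ and $\nu'(\omega'\in U')>0$. We show that $\beta$ does not vanish identically on $U\times U'$.

Let $E$ be the set of $x\in\mathbb R^m$ for which the linear map $v\mapsto x\wedge v\pmod U$ has a kernel of dimension at least two. This is a cone defined by the vanishing of minors, which are polynomials in $x$. It satisfies $\mu(E)\ge\nu(\omega\in U)>0$, so it has positive Lebesgue measure. Hence $E=\mathbb R^m$. For every unit vector $x$, the space
$$V_x=\{v\perp x:\ x\wedge v\in U\}$$
is therefore nonzero. The same holds for $U'$. Since $B^*$ is invertible, the space
$$V'_y=\{u\perp y:\ y\wedge u\in B^*U'B^{*T}\}$$
is also nonzero for every unit vector $y$.

Draw a uniformly random orthonormal pair $(x,y)$. Given $x$, the vector $y$ is uniform on the unit sphere of $x^\perp$. So almost surely some $v\in V_x$ has $v^Ty\ne0$. By symmetry, almost surely some $u\in V'_y$ has $u^Tx\ne0$. For such a pair, the Frobenius inner product of $x\wedge v\in U$ and $y\wedge u\in B^*U'B^{*T}$ is $-2(x^Tu)(v^Ty)\ne0$. This proves the claim.

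*Step 2.* We show that $p:=(\nu\otimes\nu')\{\beta=0\}$ is zero. Let $M=\binom m2+1$. Draw $\omega_1,\dots,\omega_M$ from $\nu$ and $\omega'_1,\dots,\omega'_M$ from $\nu'$, all independently. Two applications of Jensen's inequality give
$$\mathbb P\{\beta(\omega_i,\omega'_j)=0\text{ for all }i,j\}\ge p^{M^2}.$$
By dimension counting, some $\omega_i$ lies in the span $U$ of its predecessors. Almost surely, any span into which the next independent draw falls has positive $\nu$-mass. The same reasoning gives a space $U'$ of positive $\nu'$-mass spanned by some of the $\omega'_j$. On the displayed event, $\beta$ vanishes on $U\times U'$. By Step 1 this event has probability zero, so $p=0$.

*Step 3.* If the lemma failed, there would be measures $\nu_s,\nu'_s$ with marginals converging to $\mu$ and $(\nu_s\otimes\nu'_s)\{|\beta|\le1/s\}>\eta$. By compactness, we may pass to weak limits $\nu,\nu'$, both with marginal $\mu$. The portmanteau theorem gives $(\nu\otimes\nu')\{|\beta|\le\delta\}\ge\eta$ for every $\delta>0$. This contradicts Step 2. ∎

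We now prove Lemma 5. Put $\eta=b/24$, and take $\delta$ and $\mathcal O$ from Lemma 8.

*An event that depends only on $X$.* Choose a set $\Omega\subset\Delta_m$ on which the density of $\mu$ is bounded and for which $\mu(\Omega^c)\le\eta/8$. For a small constant $c_2$, every ball of radius $R_K=c_2K^{-1/r}$ meets $\Omega$ in $\mu$-mass at most $\eta/(8K)$. The following then hold w.h.p.

- The empirical distribution of the $x_i$ lies in $\mathcal O$.
- At most $\eta n/4$ of the $x_i$ lie outside $\Omega$.
- For all $i$ and all $K\le n^\gamma$, at most $\eta n/(2K)$ of the memberships lie in $\Omega$ and within distance $R_K$ of $x_i$.

The last statement follows from Chernoff's bound given $x_i$ and a union bound, since $n/K\ge n^{1-\gamma}$. Fix $X$ in this event, and fix any pair $(T,B)$ with $K\le n^\gamma$. Put $\varepsilon=n^{-2}\sum_{i,j}h_{ij}$. We may assume that $\varepsilon\le b^2/36$, since otherwise there is nothing to prove.

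*A small $\varepsilon$ forces small minors.* Draw a uniform node $I$ and a label $k\sim t_I$. Given $k$, draw a conditionally independent copy $I'$ of $I$. Let $(J,l,J')$ be an independent copy of $(I,k,I')$. All probabilities in the rest of the proof refer to these draws.

The definition of $h_{ij}$ gives $P_{ij}-w_{ij}\le h_{ij}$ and $|P_{ij}-P^*_{ij}|\le3\sqrt{h_{ij}}$. Write $u_i=(t_i^TB)_l$ and $v_j=(Bt_j)_k$. Lemma 7, applied given $(I,J)$, yields
$$\mathbb E(B_{kl}P^*_{IJ}-u_Iv_J)^2\le2\cdot16\varepsilon+2\cdot9\varepsilon=50\varepsilon .$$
The same bound holds with $I'$ in place of $I$, with $J'$ in place of $J$, or with both.

The $2\times2$ matrix $(u_iv_j)$, for $i=I,I'$ and $j=J,J'$, has determinant zero. Its entries and those of $(B_{kl}P^*_{ij})$ lie in $[0,1]$. The two determinants therefore differ by at most the sum of the four absolute entrywise differences. By (13),
$$\mathbb E\big[B_{kl}^4\,\beta(x_I\wedge x_{I'},\,x_J\wedge x_{J'})^2\big]\le800\,\varepsilon.\tag{14}$$

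*The minors cannot be small.* First, $\mathbb EB_{kl}=n^{-2}\sum_{i,j}P_{ij}\ge b-3\sqrt\varepsilon\ge b/2$. Since $B_{kl}\le1$, this gives
$$\mathbb P(B_{kl}\ge b/4)\ge b/4 .$$

Second, $\mathbb P(I'=i',\,k=k_0)\le1/n$ for each node $i'$ and label $k_0$. Conditional independence then gives
$$\mathbb P(\|x_I-x_{I'}\|\le R_K)\le\mathbb P(x_{I'}\notin\Omega)+\sum_{k_0}\sum_i\mathbb P(I=i\mid k=k_0)\,\frac\eta{2K}\le\eta ,$$
where the sum is over labels of positive probability. The same bound holds for $(J,J')$.

Third, let $\omega$ be $x_I\wedge x_{I'}$ divided by its Frobenius norm. If this matrix is zero, choose any $\omega$, depending only on $I$, with $(x_I,\omega)\in\mathcal Z$. Define $\omega'$ from $(J,J')$ in the same way. The pairs $(x_I,\omega)$ and $(x_J,\omega')$ are independent, and their $x$-marginal is the empirical distribution. By Lemma 8,
$$\mathbb P(|\beta(\omega,\omega')|\le\delta)\le\eta .$$

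With probability at least $b/4-3\eta=b/8$, we therefore have $B_{kl}\ge b/4$, both distances greater than $R_K$, and $|\beta(\omega,\omega')|>\delta$. For points of the simplex, $(x\wedge x')\mathbf 1=x-x'$, so $\|x\wedge x'\|_F\ge\|x-x'\|/\sqrt m$. Substituting in (14) gives
$$800\,\varepsilon\ge\frac b8\Big(\frac b4\Big)^4\frac{\delta^2R_K^4}{m^2}=cK^{-4/r}.\qquad∎$$

### B.7 Proof of Lemma 6

Since $\mu$ has a density, $X^TX/n$ converges in probability to a positive definite matrix. Thus $\Psi=X(X^TX)^{-1}(B^*)^{-1}$ satisfies $\|\Psi\|\le C/\sqrt n$ w.h.p., and $P^*\Psi=X$. Put $H=BT^T\Psi$. The entries of $BT^T$ lie in $[0,1]$, so the rows of $H$ have norm at most $C$. Also $TH-X=(P-P^*)\Psi$. This proves (a).

Every hyperplane through the origin has $\mu$-mass zero. By compactness of the unit sphere, there is $\tau>0$ such that each slab $\{x:|v^Tx|\le\tau\}$ with $\|v\|=1$ has $\mu$-mass at most $\eta2^{-K_1-2}$. Slabs form a Vapnik–Chervonenkis class. Hence w.h.p. each of them contains at most $\eta2^{-K_1-1}n$ of the $x_i$.

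Choose $\delta$ with $CK_1\delta\le\tau/2$. By (a), we can choose $\varepsilon$ so small that at most $\eta n/2$ nodes have $\|H^Tt_i-x_i\|>\tau/2$. Suppose that any other node has fewer than $m$ coordinates of size at least $\delta$. Then $x_i$ is within $\tau$ of the linear span of at most $m-1$ rows of $H$. There are at most $2^{K_1}$ such spans, and each lies in a hyperplane through the origin. They account for at most $\eta n/2$ further nodes, which proves (b). ∎
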